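# A Sharp Threshold for Negative Bootstrap Weights in 2-Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplier bootstrap for barycenters of random measures from a location-scatter family with commuting covariance matrices, when the iid sub-exponential weights $w$ can be negative. Suppose that each coordinate is dilated by a factor in $[1,\kappa]$, and put $\kappa_*=\mathbb Ew^+/\mathbb Ew^-$. For $\mathcal N(1,1)$ weights, $\kappa_*\approx13.003$.

If $\kappa<\kappa_*$, the bootstrap barycenter, defined as a minimizer over all measures, is given by the usual averaging formula outside an event of probability $4e^{-cn}$. This holds in every dimension and for every template. If $\kappa>\kappa_*$, the worst-case sample size needed for the formula is exponential in the dimension $d$. Moreover, for every large $d$ there is then a population whose bootstrap confidence ball does not shrink for sample sizes between $C\log d$ and $\exp\{(\log d)^{c\log\log d}\}$. A similar failure occurs for Gaussian measures with $\kappa=d^4$. Thus, above the threshold, no coverage bound of order $n^{-1/2}$ can have a constant that is quasi-polynomial in $d$. The examples use locally decodable codes and secret sharing.

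**Contents**

1. Introduction
2. Signed barycenters for a location-scatter family
3. Bootstrap procedure with signed weights
4. Application to Fréchet regression

Appendices: A. Proofs of the main results. B. Construction of separating systems. C. Auxiliary results.

## 1. Introduction

Images and shapes are often modelled as random deformations of a template. When the observations $\nu_1,\dots,\nu_n$ are probability measures on $\mathbb R^d$, a natural estimator of the template is their Wasserstein barycenter $\mu_n$ (Agueh and Carlier [1]). Ebert, Spokoiny and Suvorikova [5] construct a confidence ball around $\mu_n$ for the population barycenter $\mu^*$. Following the multiplier bootstrap of Spokoiny and Zhilova [18], they draw weights $w_i$ with mean and variance one and compute
$$
\mu_n^\flat\in\operatorname*{argmin}_{\mu\in\mathcal P_2(\mathbb R^d)}F_w(\mu),\qquad F_w(\mu)=\sum_{i=1}^nw_iW_2^2(\mu,\nu_i).\tag{1.1}
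$$
The radius of the ball is a conditional quantile of $W_2(\mu_n^\flat,\mu_n)$.

For location-scatter families with commuting covariances, Theorem 3.1 of [5] bounds the coverage error by $C/\sqrt n$. Its proof identifies $\mu_n^\flat$ with the member of the family whose parameters are the weighted averages of the observed ones. This is correct for non-negative weights. However, the conditions of that theorem also admit Gaussian weights, and Remark 2 of [5] suggests that the framework extends to them in some cases. We determine how far it extends.

The later bootstrap theory of Kroshnin, Spokoiny and Suvorikova [13] covers non-commuting covariance matrices, but assumes non-negative weights. For signed weights with positive sum, Tornabene, Veneroni and Savaré [19] prove that (1.1) has a solution, which need not be unique. Jacobs and Zhou [12] and Gallouët, Natale and Todeschi [8] develop duality and optimality conditions. Nguyen and Uribe [16] prove existence among positive definite matrices when the positive weights dominate the negative ones in a spectral sense. Our dimension-free result rests on a similar domination. To our knowledge, neither the sharpness of such a condition for random weights nor sample-size lower bounds for this bootstrap were known.

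We show that the answer depends on the range $\kappa$ of the dilations and changes at $\kappa_*=\mathbb Ew^+/\mathbb Ew^-$. Below this value, negative weights are harmless in every dimension. Above it, the averaging formula needs $e^{\Theta(d)}$ observations in the worst case. The confidence ball can also fail badly: for sample sizes beyond every quasi-polynomial in $d$, its radius can remain at least a constant multiple of the spread of a single observation. The estimation error is smaller by a factor of order $\sqrt n$.

The idea is to regard the coordinates as parties in a secret sharing scheme. Each observation strongly penalizes displacements of its own set of coordinates. We construct a measure whose marginal is close to that of the template on the sets with positive weights, and far from it on the sets with negative weights. Using many nearly disjoint sets to defeat empirical minimization is familiar from Feldman [7]. The difficulty here is to realize every sign pattern by transport costs from one fixed template.

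Section 2 reduces (1.1) to a signed sum of anisotropic transport costs. Section 3 states the main results, and Section 4 applies them to Fréchet regression. Conditions on the weights and all proofs are in the appendices.

## 2. Signed barycenters for a location-scatter family

We work in the common eigenbasis of the covariance matrices. Products, quotients and inequalities of vectors are coordinatewise. The template $\mu_0$ is a centred, absolutely continuous law with covariance $\operatorname{diag}(s^2)$. For $X\sim\mu_0$, $m\in\mathbb R^d$ and $a\in(0,\infty)^d$, let $\nu_{m,a}$ be the law of $m+aX$. For $\kappa>1$ we consider the following model.

**$(\mathcal F_\kappa)$** *The observations are $\nu_i=\nu_{m_i,a_i}$, where the pairs $(m_i,a_i)$ are iid, $\mathbb E\|m_i\|^2<\infty$ and $a_i\in[1,\kappa]^d$.*

Shifting and rescaling the template gives the normalization $\mathbb Em_i=0$, $\mathbb Ea_i=\mathbf 1$ of [5]. In either normalization, $\kappa$ bounds the ratio of two possible standard deviations of the same coordinate.

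The map $\nu_{m,a}\mapsto\xi=(m,sa)\in\mathbb R^{2d}$ is an isometry for $W_2$. The barycenters $\mu_n$ and $\mu^*$ correspond to $\bar\xi=n^{-1}\sum\xi_i$ and $\mathbb E\xi_1$; see [4, 5]. Hence
$$
\mathbb EW_2^2(\mu_n,\mu^*)=\sigma^2/n,\qquad\sigma^2:=\mathbb EW_2^2(\nu_1,\mu^*).\tag{2.1}
$$

For $w\in\mathbb R^n$ write $w_i^\pm=\max(\pm w_i,0)$, $\Omega^\pm=\sum w_i^\pm$ and $\Omega=\sum w_i$. If $\Omega>0$, then $F_w$ has a minimizer by [19, Theorem 1.1]. Put
$$
\bar m=\Omega^{-1}\sum w_im_i,\qquad\bar a=\Omega^{-1}\sum w_ia_i,\qquad\bar\mu_w=\nu_{\bar m,\bar a}.
$$
We say that *the averaging formula holds* if $\Omega>0$, $\bar a>0$, and $\bar\mu_w$ is the unique minimizer of $F_w$.

For $a>0$ define
$$
G_a(\pi,\rho)=\min_{X\sim\pi,\ Z\sim\rho}\mathbb E\sum_{k=1}^da_k(X_k-Z_k)^2 .
$$
This function is non-decreasing and positively homogeneous of degree one in $a$. The following identity is a signed analogue of the variance equality of Le Gouic, Paris, Rigollet and Stromme [14].

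**Lemma 1.** *Let $\Omega>0$ and $\bar a>0$. Write an arbitrary $\mu\in\mathcal P_2(\mathbb R^d)$ as the law of $\bar m+\bar aZ$, with $Z\sim\rho$. Then*
$$
F_w(\mu)-F_w(\bar\mu_w)=\sum_iw_iG_{\bar aa_i}(\mu_0,\rho),\qquad W_2^2(\mu,\bar\mu_w)=G_{\bar a^2}(\mu_0,\rho).
$$

Under $(\mathcal F_\kappa)$ we have $\sum w_ia_i\ge(\Omega^+-\kappa\Omega^-)\mathbf 1$. When $\bar a>0$, we also have $G_{\bar a}\le G_{\bar aa_i}\le\kappa G_{\bar a}$. Therefore
$$
\Omega^+>\kappa\Omega^-\quad\Longrightarrow\quad\text{the averaging formula holds.}\tag{2.2}
$$

## 3. Bootstrap procedure with signed weights

Throughout this section the weights satisfy Condition $(W)$ of Appendix A.1: they are iid and sub-exponential, have mean and variance one, and are negative with positive probability. Define
$$
\kappa_*=\frac{\mathbb Ew_1^+}{\mathbb Ew_1^-}=1+\frac1{\mathbb Ew_1^-}.
$$
For $\mathcal N(1,1)$ weights, $\mathbb Ew_1^-=\varphi(1)-\Phi(-1)$, so $\kappa_*\approx13.003$.

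Let $\mu_n^\flat$ be any measurable choice in (1.1), with $\mu_n^\flat=\mu_n$ if $\Omega\le0$. We write $\mathbb P$ for the joint law of the data and weights, and $\mathbb P^\flat$ for the conditional law given the data. For $0<\alpha<1$ put
$$
T_n^\flat=\sqrt nW_2(\mu_n^\flat,\mu_n),\qquad\mathfrak z_n^\flat(\alpha)=\inf\{\mathfrak z\ge0:\mathbb P^\flat(T_n^\flat\ge\mathfrak z)\le\alpha\}.
$$
The confidence set of nominal level $1-\alpha$ is
$$
\mathcal C_n(\alpha)=\{\mu:\sqrt nW_2(\mu,\mu_n)\le\mathfrak z_n^\flat(\alpha)\}.
$$

### 3.1. Validity of the averaging formula

**Theorem 3.1 (Sufficient sample size).** *Fix $1<r<\kappa_*$. There is $c>0$, depending only on $r$ and the law of the weights, such that for all $d,n,\kappa$ and every sample from $(\mathcal F_\kappa)$,*
$$
\mathbb P^\flat(\text{the averaging formula fails})\le2^{K+1}e^{-cn/\kappa},\qquad K=\lceil\log\kappa/\log r\rceil^d .
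$$

If $\kappa<\kappa_*$, we may take $r=\kappa$, and the bound is dimension-free. For any other fixed $\kappa$, it is exponentially small in $n$ once $n\ge C^d$.

When the formula holds, $T_n^\flat=\sqrt n\,\|\sum w_i(\xi_i-\bar\xi)\|/\Omega$. This is the Euclidean statistic analysed in [5]. Any approximation of its conditional law in Kolmogorov distance therefore carries over to $T_n^\flat$, with the bound of Theorem 3.1 added.

### 3.2. The case $\kappa>\kappa_*$

In the next two theorems, $c,C>0$ depend only on $\kappa$ and the law of the weights.

**Theorem 3.2 (Exponential sample size is necessary).** *Let $\kappa>\kappa_*$. For every $d\ge C$ there is a population satisfying $(\mathcal F_\kappa)$ such that*
$$
\mathbb P(\text{the averaging formula holds})\le C/n\qquad\text{for all }C\log d\le n\le e^{cd}.
$$

In that example the deviation from the formula may be very small. Our main result gives a large deviation. Write
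$$
N_c(d)=\exp\{(\log d)^{c\log\log d}\}.
$$
This grows faster than $\exp\{(\log d)^A\}$ for every fixed $A$.

**Theorem 3.3 (The confidence set does not shrink).** *Let $\kappa>\kappa_*$. For every $d\ge C$ there is a population satisfying $(\mathcal F_\kappa)$, with a compactly supported template and $\sigma>0$, such that for all $C\log d\le n\le N_c(d)$,*
$$
\mathbb P\bigl(W_2(\mu_n^\flat,\mu_n)\ge c\sigma\bigr)\ge1-C/n.
$$
*For the same $n$ and every $\alpha\in(0,1)$,*
$$
\mathbb P\bigl(\mathfrak z_n^\flat(\alpha)\ge c\sigma\sqrt n\ \text{ and }\ \mu^*\in\mathcal C_n(\alpha)\bigr)\ge1-\frac C{(1-\alpha)n}.
$$
*In this population $m_1$ and $a_1$ are independent, $\operatorname{Var}\xi_1$ is invertible, and $\|(\operatorname{Var}\xi_1)^{-1/2}(\xi_1-\mathbb E\xi_1)\|\le d^3$ almost surely.*

Take $\alpha=1/2$ and $n=\lfloor N_c(d)\rfloor$. For large $d$ the coverage error exceeds $1/4$, so a bound $C(d)/\sqrt n$ requires $C(d)\ge\lfloor N_c(d)\rfloor^{1/2}/4$. By the last assertion of the theorem, neither heavy tails nor a degenerate covariance of the parameters explains this.

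### 3.3. The case of Gaussian measures

The template of Theorem 3.3 is specially constructed. A Gaussian template suffices if $\kappa$ may grow polynomially.

**Theorem 3.4 (Gaussian observations).** *There are $c,C>0$, depending only on the law of the weights, with the following property. For every $d\ge C$ there is a population of Gaussian measures satisfying $(\mathcal F_\kappa)$ with $\kappa=d^4$ and $\sigma>0$, such that for all $d^{13}\le n\le N_c(d)$ and $\alpha\in(0,1)$,*
$$
\mathbb P\bigl(\mathfrak z_n^\flat(\alpha)\ge cd^{-6}\sigma\sqrt n\ \text{ and }\ \mu^*\in\mathcal C_n(\alpha)\bigr)\ge1-\frac{Cd^{12}}{(1-\alpha)n}.
$$

Thus, even for Gaussian measures with diagonal covariances, the coverage error has no general bound $(d\kappa)^An^{-b}$ with fixed $A,b>0$.

**Remark 1.** These failures concern the barycenter (1.1). If one simply inserts the weights into the averaging formula, the procedure is a Euclidean bootstrap, and the examples do not affect it.

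**Remark 2.** We do not settle the case $\kappa=\kappa_*$. For $\kappa>\kappa_*$, the exponential sample size is shown to be necessary for the formula only. For coverage, a gap remains between $N_c(d)$ and $C^d$. The lower bound is limited by Lemma 2 below, since the rest of the construction enlarges the dimension only polynomially. Much shorter private information retrieval protocols have recently been obtained in [20]. We do not know whether they give tables of the form that Lemma 2 requires.

## 4. Application to Fréchet regression

Negative weights can be avoided in the bootstrap, but they are built into the global Fréchet regression of Petersen and Müller [17]. Let the covariates $t_i$ be iid $\mathcal N(0,1)$ and independent of the responses $\nu_i$. The regression function is then constant and equal to $\mu^*$. Its estimator $\hat\mu(x)$ minimizes $F_w$ over $\mathcal P_2(\mathbb R^d)$, with
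$$
w_i=1+(t_i-\bar t)(x-\bar t)/\hat v,\qquad\hat v=n^{-1}\sum(t_i-\bar t)^2 .
$$
For $x\ne0$ put $\kappa_*(x)=\mathbb E(1+xt_1)^+/\mathbb E(1+xt_1)^-$.

**Theorem 4.1 (Threshold for regression).** *In this setting, the following statements hold with constants depending only on $x$ and $\kappa$.*

1. *If $\kappa<\kappa_*(x)$, then for every $d$, every population satisfying $(\mathcal F_\kappa)$, and all $n\ge2$ and $u>0$,*
$$
\mathbb P\bigl(W_2(\hat\mu(x),\mu^*)>u\sigma/\sqrt n\bigr)\le C/n+C/u^2 .
$$
2. *If $\kappa>\kappa_*(x)$, then for every $d\ge C$ there is a population satisfying $(\mathcal F_\kappa)$, with $\sigma>0$, such that for $C\log d\le n\le N_c(d)$,*
$$
\mathbb P\bigl(W_2(\hat\mu(x),\mu^*)\ge c\sigma\bigr)\ge1-C/n .
$$

At one standard deviation from the mean of the covariate, the threshold is again about $13.003$.

## Appendix A. Proofs of the main results

Letters introduced inside a proof are local to it. We write $[N]=\{1,\dots,N\}$.

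### A.1. Conditions

**$(W)$** *The weights are iid and independent of the data, with $\mathbb Ew_1=\operatorname{Var}w_1=1$ and $\mathbb P(w_1<0)>0$. Moreover, $\mathbb Ee^{t|w_1|}<\infty$ for some $t>0$.*

The lower bounds use only the following property of a fixed weight vector.

**$(B_{r,\Lambda})$** *$\Omega\ge n/2$, $\ \sum w_i^2\le\Lambda n$, and $\Omega^+\le r\Omega^-$.*

If $r>\kappa_*$, Chebyshev's inequality shows that weights satisfying $(W)$ satisfy $(B_{r,3})$ with probability at least $1-C/n$.

### A.2. Proof of Theorem 3.1

**Step 1: a good event.** Put $y_i=w_i^+-rw_i^-$ and $\gamma=\mathbb Ey_1>0$. For a sufficiently small $t>0$,
$$
\mathbb Ee^{-t(y_1-\gamma/2)}=e^{-c_1}<1 .
$$
Hence $\mathbb P^\flat(\sum y_i\le\gamma n/2)\le e^{-c_1n}$ and $\mathbb Ee^{-ty_1}\le1$.

Cut each coordinate at the powers of $r$. This partitions $[1,\kappa]^d$ into $K$ cells. Each cell $D$ has a corner $b_D\in[1,\kappa]^d$ with $b_D\le a\le rb_D$ for all $a\in D$.

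Given the data, the sums $Y_D=\sum_{i:a_i\in D}y_i$ are independent, and
$$
\mathbb E^\flat e^{tY_D^-}\le1+\mathbb E^\flat e^{-tY_D}\le2 .
$$
Therefore $\mathbb P^\flat\bigl(\sum_DY_D^-\ge\gamma n/(2\kappa)\bigr)\le2^Ke^{-t\gamma n/(2\kappa)}$. Outside an event of the probability stated in the theorem,
$$
\Gamma:=\sum_iy_i-\kappa\sum_DY_D^->0 .
$$

**Step 2: a uniform inequality.** Let $g\ge0$ be non-decreasing and positively homogeneous of degree one. Then $g(b_D)\le g\le rg(b_D)$ on $D$, and $g(\mathbf 1)\le g(b_D)\le\kappa g(\mathbf 1)$. Consequently
$$
\sum_iw_ig(a_i)\ge\sum_Dg(b_D)Y_D\ge g(\mathbf 1)\sum_D(Y_D^+-\kappa Y_D^-)\ge g(\mathbf 1)\Gamma .
$$
On the event $\Gamma>0$ we have $\Omega\ge\sum y_i>0$. Taking $g(a)=a_k$ gives $\bar a>0$. Now take $g(a)=G_{\bar aa}(\mu_0,\rho)$, for which $g(\mathbf 1)>0$ unless $\rho=\mu_0$. Lemma 1 shows that $\bar\mu_w$ is the unique minimizer. ∎

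### A.3. From separating systems to populations

For $S_j\subset[d]$, let $\theta^j$ be the vector equal to $1$ on $S_j$ and to $\kappa$ elsewhere. Let $\ell>0$ and $R>1$.

A *$(\kappa,R,\ell)$-system of size $N$* consists of sets $S_1,\dots,S_N$ and a centred, absolutely continuous law $\pi$ with diagonal covariance, with the following property. For every $J\subset[N]$ there is $\rho_J\in\mathcal P_2(\mathbb R^d)$ such that
$$
G_{\theta^j}(\pi,\rho_J)\le\ell\quad(j\in J),\qquad G_{\theta^j}(\pi,\rho_J)\ge R\ell\quad(j\notin J).\tag{A.1}
$$

Each system defines a population. Take independent uniform variables $j\in[N]$, $V\in[1,\kappa]^d$ and $m\in[-1/d,1/d]^d$, and set
$$
a=\Bigl(1-\frac1{\kappa d}\Bigr)\theta^j+\frac V{\kappa d},\qquad a^*=\mathbb Ea .
$$
The template $\mu_0$ is the law of $X/\sqrt{a^*}$, where $X\sim\pi$. This population satisfies $(\mathcal F_\kappa)$, and $|a_k-\theta_k^j|\le1/d$. The variables $V$ and $m$ serve only to make $\operatorname{Var}\xi_1$ invertible.

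Let $v$ be the largest coordinate variance of $\pi$. Since $s_k^2\le v$ and $\operatorname{Var}a_k\le\mathbb E(\kappa-\theta_k^j)^2+d^{-2}$,
$$
0<\sigma^2\le1+v\bigl(\kappa^2\max_j|S_j|+1\bigr).\tag{A.2}
$$

**Proposition 1.** *Fix $1<r<R$ and $\Lambda\ge1$. There are $c,C>0$, depending only on these numbers, with the following property. Consider the population of a $(\kappa,R,\ell)$-system of size $N$, and a fixed $w$ satisfying $(B_{r,\Lambda})$. Suppose that $d\ge C$ and $C\kappa^2\log(\kappa d)\le n\le N^{1/3}$. Then:*

1. *With probability at least $1-2/n$, the averaging formula fails.*
2. *With probability at least $1-2/n-C\kappa\sigma^2/(\ell n)$, every minimizer of $F_w$ has distance at least $c\sqrt{\ell/\kappa}$ from both $\mu_n$ and $\mu^*$.*

*Proof.* Choose $\eta\in(0,1/2)$ such that $c_0=(1-\eta)^2R-(1+\eta)^2r>0$, and assume $d\ge1/\eta$.

**Step 1: a good sample.** The labels $j_1,\dots,j_n$ are distinct with probability at least $1-n^2/N\ge1-1/n$. By Hoeffding's inequality and the lower bound on $n$,
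$$
\mathbb P\Bigl(\max_k|\bar a_k-a_k^*|>\eta\Bigr)\le2d\exp\Bigl(-\frac{\eta^2n}{2\Lambda\kappa^2}\Bigr)\le\frac1n .
$$
Outside these two exceptional events, $\bar a\ge\frac12\mathbf 1$ and
$$
(1-\eta)^2\theta^{j_i}\le\bar aa_i/a^*\le(1+\eta)^2\theta^{j_i}\qquad\text{for all }i.
$$

**Step 2: a competitor.** Let $J=\{j_i:w_i>0\}$, and let $\rho$ be the law of $Z/\sqrt{a^*}$ with $Z\sim\rho_J$. Then $G_{\bar aa_i}(\mu_0,\rho)=G_{\bar aa_i/a^*}(\pi,\rho_J)$. Lemma 1 and (A.1) give
$$
\min F_w-F_w(\bar\mu_w)\le(1+\eta)^2\ell\,\Omega^+-(1-\eta)^2R\ell\,\Omega^-\le-c_0\ell\,\Omega^- .
$$
Condition $(B_{r,\Lambda})$ implies $\Omega^->0$, so the first assertion follows.

**Step 3: distance of a minimizer.** Let a minimizer $\mu$ correspond to $\rho'$ in Lemma 1. Dropping the terms with positive weights gives
$$
F_w(\mu)-F_w(\bar\mu_w)\ge-\kappa\,\Omega^-G_{\bar a}(\mu_0,\rho').
$$
Together with Step 2, this yields
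$$
W_2^2(\mu,\bar\mu_w)\ge\tfrac12G_{\bar a}(\mu_0,\rho')\ge\delta^2,\qquad\delta^2:=c_0\ell/(2\kappa).
$$
Finally, $\mathbb E\|\Omega^{-1}\sum w_i(\xi_i-\mathbb E\xi_i)\|^2\le4\Lambda\sigma^2/n$. By this bound and (2.1), both $\bar\mu_w$ and $\mu_n$ lie within $\delta/4$ of $\mu^*$ outside a further event of probability $C\sigma^2/(n\delta^2)$. The triangle inequality proves the second assertion. ∎

The systems we need are constructed in Appendix B.

**Proposition 2.** *Fix $1<R<\kappa$. For some $c>0$ and all sufficiently large $d$, there are $(\kappa,R,\ell)$-systems in $\mathbb R^d$, with compactly supported $\pi$, of each of the following kinds.*

* *(a) The size is at least $e^{cd}$.*
* *(b) The size is at least $N_c(d)$. Moreover, $\ell\ge1$, $|S_j|\le2\ell$ for all $j$, and all coordinate variances of $\pi$ lie in $[1/(3d^2),4]$.*

*In addition:*

* *(c) For every fixed $R>1$ and all sufficiently large $d$, there is a $(d^4,R,3d)$-system of size at least $N_c(d)$ with $\pi=\mathcal N(0,I_d)$.*

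### A.4. Proofs of Theorems 3.2–3.4

For Theorems 3.2 and 3.3, choose $\kappa_*<r<R<\kappa$. For Theorem 3.4, choose $r=2\kappa_*$ and $R=3\kappa_*$. Condition on the weights, which satisfy $(B_{r,3})$ with probability at least $1-C/n$, and apply Proposition 1. The cube root of the size is absorbed by decreasing $c$.

System (a) gives Theorem 3.2.

For system (b), inequality (A.2) gives $\sigma^2\le C\ell$. This proves the first assertion of Theorem 3.3. We also have $s_k^2\ge1/(3\kappa d^2)$, so the independent variables $m$ and $V$ ensure $\operatorname{Var}\xi_1\succeq cd^{-4}I$. Since $\|\xi_1-\mathbb E\xi_1\|\le C\sqrt d$, the last assertion follows for large $d$.

For system (c), inequality (A.2) gives $\sigma^2\le2d^9$, so $\ell/\kappa\ge\sigma^2d^{-12}$. Hence $W_2(\mu_n^\flat,\mu_n)\ge cd^{-6}\sigma$ with probability at least $1-Cd^{12}/n$.

It remains to pass to quantiles. Suppose that $\mathbb P(T_n^\flat<\mathfrak z)\le p$. By Markov's inequality, $\mathbb P^\flat(T_n^\flat\ge\mathfrak z)>\alpha$ outside an event of probability $p/(1-\alpha)$. In that case $\mathfrak z_n^\flat(\alpha)\ge\mathfrak z$. By (2.1),
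$$
\mathbb P\bigl(\sqrt nW_2(\mu_n,\mu^*)>\mathfrak z\bigr)\le\sigma^2/\mathfrak z^2 .
$$
Take $\mathfrak z=c\sigma\sqrt n$ for Theorem 3.3 and $\mathfrak z=cd^{-6}\sigma\sqrt n$ for Theorem 3.4. ∎

### A.5. Proof of Theorem 4.1

Put $b=(x-\bar t)/\hat v$. Then
$$
\Omega=n,\qquad\sum w_i^2=n(1+b^2\hat v),\qquad w_i-(1+xt_i)=(b-x)t_i-b\bar t .
$$
Apply Chebyshev's inequality to the averages of $t_i$, $t_i^2$ and $(1+xt_i)^\pm$. With probability at least $1-C/n$, we obtain $\sum w_i^2\le(2+x^2)n$, and $\Omega^+/\Omega^-$ lies within any prescribed fixed distance of $\kappa_*(x)$. Condition on such covariates.

If $\kappa<\kappa_*(x)$, then (2.2) gives $\hat\mu(x)=\bar\mu_w$. Its conditional mean squared error is at most $(2+x^2)\sigma^2/n$, which proves the first statement. If $\kappa>\kappa_*(x)$, apply Propositions 1 and 2(b) with $\kappa_*(x)<r<R<\kappa$. ∎

## Appendix B. Construction of separating systems

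### B.1. Proof of Proposition 2(a)

Choose $\eta>0$ with $\kappa(1-\eta)>R(1+\eta)$.

**Step 1: nearly disjoint sets.** Among the first $d-1$ coordinates, form $q=\lfloor(d-1)/\lceil2/\eta\rceil\rfloor$ disjoint groups of size $\lceil2/\eta\rceil$. Let each $S_j$ independently pick one uniform element from each group. For $i\ne j$, Hoeffding's inequality gives
$$
\mathbb P(|S_i\cap S_j|>\eta q)\le e^{-\eta^2q/2}.
$$
So there are $N=\lfloor e^{\eta^2q/4}\rfloor$ sets of size $q$ with all pairwise intersections at most $\eta q$. Put $e_j=q^{-1/2}\mathbf 1_{S_j}\in\mathbb R^{d-1}$.

**Step 2: chains of atoms.** Fix an integer $M\ge2\kappa/\eta$. Chain $j$ runs from $(e_j,0)$ to $(e_j,1)$ and then to $(0,1)$, along straight segments, in $2M$ steps of length $1/M$. Let $\Gamma_J$ consist of $(0,0)$, $(0,1)$, and the points of all chains $j\in J$.

Translate the $2^N$ sets $\Gamma_J$ along the last axis by distinct non-negative multiples of $3$. Let $\pi$ be uniform on their union, and let $p$ be the mass of one atom. Obtain $\rho_J$ from $\pi$ by moving the atom $(0,0)$ of $\Gamma_J$ to its point $(0,1)$.

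**Step 3: costs.** If $j\in J$, move that atom to the start of chain $j$, and move each non-final atom of the chain one step forward. This gives
$$
G_{\theta^j}(\pi,\rho_J)\le p(1+2\kappa/M)\le p(1+\eta).
$$
If $j\notin J$, the mass at that atom must still move. Every possible destination either differs from it by at least $1$ in the last coordinate, or has first component $e_i$ with $i\ne j$. Hence $G_{\theta^j}(\pi,\rho_J)\ge p\kappa(1-\eta)$.

Lemma 3 of Appendix C, with $\tau$ sufficiently small, now gives a system with $\ell=p(1+\eta)$. ∎

### B.2. Random tables with prescribed views

A *table* $M$ has entries $M_{l,0},M_{l,1}\in\{0,1\}^{L^{12}}$ for $l\in[L]$. Its *view* along a word $z\in\{0,1\}^L$ is $M[z]=(M_{l,z_l})_{l\le L}$. Put $\varepsilon_L=3e^{-L/8}$.

**Lemma 2.** *There is $c>0$ such that, for every large integer $L$, there are $N\ge N_c(L)$ words $z^1,\dots,z^N\in\{0,1\}^L$ with the following property. For every $J\subset[N]$ there is a random table $M$ for which the total variation distance of $M[z^j]$ from the uniform law is*

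* *at most $\varepsilon_L$ if $j\in J$;*
* *at least $1-\varepsilon_L$ if $j\notin J$.*

Steps 1 and 2 of the proof are a version of Efremenko's locally decodable code [6], which rests on work of Barrington, Beigel and Rudich [2] and Grolmusz [10]. Liu, Vaikuntanathan and Wee [15] used such matching vectors for secret sharing. Step 3 turns local decoding into an entropy gap. Step 4 is the reduction from entropy to distance from uniform of Goldreich, Sahai and Vadhan [9].

*Proof.* Let $t$ be the largest integer with $\exp(5^t)\le L$. Put $q=2^{t^2}$ and $k=2^t$. We index the words by $x\in\{0,1\}^q$, so that $N=2^q\ge N_c(L)$.

**Step 1: matching vectors.** By Bertrand's postulate there are primes $p_i\in(2^{t+i-1},2^{t+i})$ for $i\in[t]$. They are distinct, odd and smaller than $4^t$. Their product exceeds $q$.

Let $z^x\in\{0,1\}^h$ list all multilinear monomials in $x$ of degree at most $4^t$. Then $h\le(q+1)^{4^t}$.

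The Hamming distance $\Delta(x,y)$ is affine in $x$. Expand $1-\Delta(x,y)^{p_i-1}$ in monomials and use Fermat's theorem. This gives vectors $v_i^y\in\mathbb F_{p_i}^h$ with
$$
\langle z^x,v_i^y\rangle=\delta_i(x,y):=\mathbf 1\{p_i\text{ divides }\Delta(x,y)\}\quad\text{in }\mathbb F_{p_i}.
$$
All the $\delta_i(x,y)$ equal $1$ if and only if $x=y$.

**Step 2: local decoding.** Take a field $\mathbb F$ of characteristic two that contains a primitive $p_i$-th root of unity $\zeta_i$ for each $i$. Its degree over $\mathbb F_2$ can be chosen at most $\prod p_i\le4^{t^2}$. On the group $\mathbb A=\prod_i\mathbb F_{p_i}^h$ define
$$
\chi_y(\beta)=\prod_i\zeta_i^{\langle\beta_i,v_i^y\rangle},\qquad f=\sum_{y\in J}\chi_y .
$$
For $u\in\{0,1\}^t$ write $uz^x=(u_1z^x,\dots,u_tz^x)\in\mathbb A$. For every $\beta'\in\mathbb A$,
$$
\sum_uf(\beta'+uz^x)=\sum_{y\in J}\chi_y(\beta')\prod_i\bigl(1+\zeta_i^{\delta_i(x,y)}\bigr).\tag{B.1}
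$$
In characteristic two, the product vanishes exactly when $y\ne x$. So (B.1) is non-zero if and only if $x\in J$.

**Step 3: an entropy gap.** Take independent uniform $\beta\in\mathbb A$, $u\in\{0,1\}^t$ and $\lambda\in\mathbb F$. Independently, take a uniform binary vector $e$ of even weight, indexed by $\{0,1\}^t$. With $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ the trace, put
$$
Y_x=\bigl(\beta',\ \lambda,\ e,\ \operatorname{Tr}(\lambda f(\beta))+e_u\bigr),\qquad\beta'=\beta-uz^x .
$$
The variables $\beta',\lambda,e,u$ are again independent and uniform. Given $(\beta',\lambda,e)$, the last bit of $Y_x$ is therefore a uniformly chosen entry of the vector
$$
\bigl(\operatorname{Tr}(\lambda f(\beta'+uz^x))+e_u\bigr)_{u\in\{0,1\}^t}\in\mathbb F_2^k .
$$
Given only $(\beta',\lambda)$, this vector is uniform in one parity class. By (B.1), the class is always even if $x\notin J$. If $x\in J$, each class has probability $1/2$.

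Let $\phi(p)=-p\log p-(1-p)\log(1-p)$. Let $H_{\rm even}$ and $H_{\rm odd}$ be the averages of $\phi(\text{weight}/k)$ over the two classes. Since $k$ is even, the mean value theorem for finite differences gives some $p\in(0,1)$ with
$$
H_{\rm even}-H_{\rm odd}=2^{1-k}\sum_{i=0}^k(-1)^i\binom ki\phi(i/k)=2^{1-k}k^{-k}\phi^{(k)}(p).
$$
Moreover,
$$
\phi^{(k)}(p)=-(k-2)!\,\bigl(p^{1-k}+(1-p)^{1-k}\bigr)\le-2^k .
$$
Thus $H_{\rm odd}-H_{\rm even}\ge2k^{-k}$. It follows that the entropy of $Y_x$, in bits, is
$$
H_0\quad(x\notin J),\qquad H_0+\gamma\quad(x\in J),
$$
where $H_0$ and $\gamma\ge k^{-k}$ depend on neither $x$ nor $J$. Also, the non-zero point probabilities of $Y_x$ differ by a factor of at most $k=2^t$.

Write $Y_x$ as a binary string of length $L_0\le2t^2h+4^{t^2}+k+1$. Its dependence on $x$ is confined to the components $(\beta_{i,l}-u_iz_l^x)_{i\le t}$ for $l\in[h]$, and component $l$ involves only $z_l^x$. Hence
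$$
Y_x=\sum_{l=1}^hU_{l,z_l^x}\quad\text{in }\mathbb F_2^{L_0},\tag{B.2}
$$
for random vectors $U_{l,0},U_{l,1}$ that do not depend on $x$. By the choice of $t$, each of $L_0$, $h+1$, $t$ and $1/\gamma$ is at most $L$ when $L$ is large.

**Step 4: hashing.** Concatenate $K=L^5$ independent copies of (B.2), and write the result as $\mathbf Y_x=\sum_l\mathbf U_{l,z_l^x}$. Put $r=\lceil K(H_0+\gamma/2)\rceil\le KL_0$. Let $A$ be an independent uniform $r\times KL_0$ binary matrix.

Call a value $y$ typical if $-\log_2\mathbb P(\mathbf Y_x=y)$ is within $K\gamma/4$ of the entropy of $\mathbf Y_x$. By Hoeffding's inequality, $\mathbf Y_x$ is atypical with probability at most
$$
2\exp\bigl(-K\gamma^2/(8t^2)\bigr)\le2e^{-L/8}.
$$

If $x\notin J$, there are at most $2^{r-K\gamma/4}$ typical values. For every $A$, their images fill at most a fraction $2^{-K\gamma/4}$ of $\mathbb F_2^r$. So $(A,A\mathbf Y_x)$ has distance at least $1-\varepsilon_L$ from uniform.

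If $x\in J$, condition on $\mathbf Y_x$ being typical. Its point probabilities are then at most $2^{2-r-K\gamma/4}$. By Lemma 4 of Appendix C, the unconditioned pair $(A,A\mathbf Y_x)$ has distance at most $2e^{-L/8}+2^{-K\gamma/8}\le\varepsilon_L$ from uniform.

**Step 5: the table.** Independently of everything else, take $E_1,\dots,E_h\in\mathbb F_2^r$ uniform subject to $\sum E_l=0$. For $i\in\{0,1\}$ set
$$
M_{l,i}=A\mathbf U_{l,i}+E_l\quad(l\le h),\qquad M_{h+1,i}=A .
$$
Each entry has at most $L^{12}$ bits. Fill all remaining positions with independent uniform bits, and extend the words $z^x$ by zeros.

The pair $(A,A\mathbf Y_x)$ is a surjective linear function of $M[z^x]$. Given this pair, the view is uniform on the corresponding fibre. The view and the pair therefore have the same distance from uniform. ∎

### B.3. Proof of Proposition 2(b)

Two different views may differ in only one bit. We encode the tables so that changing a view requires almost as much displacement as changing all coordinate blocks in $S_j$. This is what allows every ratio $R<\kappa$.

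Choose $\eta\in(0,1)$ with $\kappa(1-\eta)^2>R(1+2\eta)$. Put $L=\lfloor d^{1/17}\rfloor$ and take the words $z^j$ of Lemma 2. Let $\mathbb K$ be a field of characteristic two with $Q$ elements, where $L/\eta\le Q<2L/\eta$. Fix distinct $\omega_1,\dots,\omega_L\in\mathbb K$. Let $P_j$ be the polynomial of degree less than $L$ with $P_j(\omega_l)=z_l^j$ for all $l$.

**Step 1: polynomial masking.** We use a standard device from secure computation [3]. Fix a table $M$, and regard its bits $M_{l,0,b},M_{l,1,b}$, $b\le L^{12}$, as elements of $\mathbb K$. For each $(l,b)$, independently choose a uniform polynomial $f_{l,b}$ of degree less than $L$ subject to $f_{l,b}(\omega_l)=M_{l,0,b}$. For $u,y\in\mathbb K$ put
$$
V(u,y)=\bigl(f_{l,b}(u)+y(M_{l,1,b}-M_{l,0,b})\bigr)_{l,b}\in\mathbb K^{L^{13}}.
$$
The vectors $V(u,P_j(u))$, $u\in\mathbb K$, are the evaluations of the polynomials
$$
f_{l,b}+(M_{l,1,b}-M_{l,0,b})P_j .
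$$
These polynomials are independent and uniform of degree less than $L$, subject to taking the value $M_{l,z_l^j,b}$ at $\omega_l$. Their law therefore depends only on $M[z^j]$. Their values at any $L$ points determine $M[z^j]$.

**Step 2: blocks.** Independently for each $(u,y)$, split $V(u,y)$ into $Q-1$ shares $V(u,y;y')$, indexed by $y'\ne y$. The shares are uniform subject to having sum $V(u,y)$. Block $(u,y')$ stores the symbol
$$
(V(u,y;y'))_{y\ne y'}\in\Sigma:=\mathbb K^{L^{13}(Q-1)}.
$$
The blocks with the same $u$ form a column. For label $j$, call the $Q$ blocks $(u,P_j(u))$ *hidden* and all other blocks *visible*.

The visible blocks of column $u$ contain all shares of $V(u,P_j(u))$. They miss exactly one share of every other $V(u,y)$. The visible shares of these other vectors are thus uniform and independent of the remaining visible data. By Step 1:

* (i) Given $M$, the joint law of the visible blocks depends only on $M[z^j]$.
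* (ii) The visible blocks of any $L$ columns determine $M[z^j]$. Hence two encodings with different views along $z^j$ differ in at least $Q-L+1\ge(1-\eta)Q$ visible blocks.

**Step 3: embedding.** Assign to each symbol of $\Sigma$ a word in $\{0,1\}^B$, so that all pairwise Hamming distances lie in $[(1-\eta)B/2,(1+\eta)B/2]$. By Hoeffding's inequality and a union bound, such an assignment exists with $B=O(\eta^{-2}\log|\Sigma|)$.

An encoded table now has $Q^2B=O(L^{16}\log L)$ bits, which is at most $d$ for large $d$. Pad it with zeros to obtain a point of $\{0,1\}^d$.

Let $\pi$ be the law of this point when $M$ is uniform. Let $\rho_J$ be its law when $M$ is the table of Lemma 2. Let $S_j$ consist of the $QB$ coordinates in the blocks hidden for $j$.

**Step 4: costs.** If $j\in J$, property (i) and Lemma 2 give a coupling in which all visible blocks agree with probability at least $1-\varepsilon_L$. Hence
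$$
G_{\theta^j}(\pi,\rho_J)\le(1+\eta)QB/2+\varepsilon_L\kappa d .
$$
If $j\notin J$, then in every coupling the views differ with probability at least $1-\varepsilon_L$. By (ii),
$$
G_{\theta^j}(\pi,\rho_J)\ge(1-\varepsilon_L)\,\kappa(1-\eta)^2QB/2 .
$$
Apply Lemma 3 with $\tau=1/d$. The upper bound is preserved, and the square root of the lower bound decreases by at most $\sqrt{\kappa/d}$. Since $\varepsilon_Ld\to0$, property (A.1) holds for large $d$ with $\ell=(1+2\eta)QB/2$.

The remaining assertions of (b) follow from $|S_j|=QB$, Lemma 3, and the fact that the smoothed law is supported in $[-2,2]^d$. ∎

### B.4. Proof of Proposition 2(c)

Put $\kappa=d^4$ and $L=\lfloor(d/2)^{1/13}\rfloor$. Assign one coordinate to each of the $2L^{13}$ bits of a table. Let $S_j$ consist of the $L^{13}\le d/2$ table coordinates outside the view along $z^j$.

Let $X\sim\pi=\mathcal N(0,I_d)$ be independent of the table $M$ of Lemma 2. Replace $X_k$ by $(-1)^{M_k}|X_k|$ in every table coordinate $k$, and let $\rho_J$ be the resulting law.

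If $j\in J$, couple the two sign vectors so that their views agree with probability at least $1-\varepsilon_L$. Use the same absolute values, independent of the signs, and the same coordinates outside the table. For large $d$,
$$
G_{\theta^j}(\pi,\rho_J)\le4|S_j|+4\varepsilon_L\kappa d\le3d .
$$

If $j\notin J$, consider any coupling $(X,Z)$ of $\pi$ and $\rho_J$. With probability at least $1-\varepsilon_L$, some coordinate in the view has opposite signs in $X$ and $Z$. Also,
$$
\mathbb P\Bigl(\min_k|X_k|<\frac1{2d}\Bigr)\le\frac1{\sqrt{2\pi}}<0.4 .
$$
So, with probability at least $1/2$, a coordinate of weight $\kappa$ moves by at least $1/(2d)$. For large $d$ this gives $G_{\theta^j}(\pi,\rho_J)\ge\kappa/(8d^2)\ge3dR$. ∎

## Appendix C. Auxiliary results

### C.1. Proof of Lemma 1

For real numbers,
$$
(\bar az-ax)^2=\bar aa(z-x)^2+\bar a(\bar a-a)z^2+a(a-\bar a)x^2 .
$$
Apply this identity in each coordinate, use $\mathbb EX=0$, and minimize over couplings. We obtain
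$$
\begin{aligned}
W_2^2(\mu,\nu_i)={}&G_{\bar aa_i}(\mu_0,\rho)+\|\bar m-m_i\|^2+2\langle\bar m-m_i,\bar a\,\mathbb EZ\rangle\\
&+\sum_k\bar a_k(\bar a_k-a_{ik})\mathbb EZ_k^2+\sum_ka_{ik}(a_{ik}-\bar a_k)s_k^2 .
\end{aligned}
$$
Multiply by $w_i$ and sum over $i$. The terms containing moments of $Z$ cancel, by the definitions of $\bar m$ and $\bar a$. The remaining constant is $F_w(\bar\mu_w)$, as the choice $\rho=\mu_0$ shows. The second identity is the definition of $G_{\bar a^2}$. ∎

### C.2. Smoothing and symmetrization

Let $\pi$ be a finitely supported law on $[0,\infty)^d$, and let $\tau>0$. Denote by $\pi^\tau$ the law of $\epsilon(Y+\tau U)$. Here $Y\sim\pi$, $U$ is uniform on $[0,1]^d$, $\epsilon$ is uniform on $\{-1,1\}^d$, and the three are independent.

**Lemma 3.** *The law $\pi^\tau$ is centred, absolutely continuous and compactly supported. Its covariance is diagonal, with diagonal entries at least $\tau^2/3$. For any two such laws $\pi,\rho$ and any $a\in[1,\kappa]^d$,*
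$$
\sqrt{G_a(\pi,\rho)}-\tau\sqrt{\kappa d}\le\sqrt{G_a(\pi^\tau,\rho^\tau)}\le\sqrt{G_a(\pi,\rho)} .
$$

*Proof.* The first assertions follow from the definition. For the upper bound, use the same $(\epsilon,U)$ on both sides of an optimal coupling.

For the lower bound, extend any coupling $(X,X')$ of $\pi^\tau$ and $\rho^\tau$ to include the underlying variables $(Y,U)$ and $(Y',U')$. Then $|Y_k-Y_k'|\le|X_k-X_k'|+\tau$ for every $k$. Minkowski's inequality finishes the proof. ∎

### C.3. Leftover hash lemma

**Lemma 4 ([11]).** *Let $Y$ be a random binary vector whose point probabilities are at most $p$. Let $A$ be an independent uniform binary matrix with $r$ rows. Then the total variation distance of $(A,AY)$ from the uniform law is at most $\frac12\sqrt{2^rp}$.*
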